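# Exact Worst-Case Rates for Nesterov's Scheme and Its ODE with Friction r ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Boyd and Candès introduced a family of accelerated schemes indexed by a friction parameter $r$, together with their limiting ODE. We determine how far their bounds on the final objective value can be improved. For every $r\ge3$, every step size $s\le1/L$ and every number of steps, we find the exact worst-case error of the scheme on convex composite problems. For the ODE with $r\ge 3$, the best constant in the $O(1/t^2)$ rate is $(r+1)/2$ rather than $(r-1)^2/2$. For strongly convex objectives and $r\ge11$, the best $L$-independent constant in the $O(1/t^3)$ rate of the ODE is given by a Bessel function, and it grows like $r^{3/2}$ rather than $r^{5/2}$.

## 1 Introduction

Many problems in statistics and imaging ask for a minimizer $x^\star$ of $f=g+h$, where $g$ is convex with an $L$-Lipschitz gradient and $h$ is closed, proper and convex. Building on Nesterov [2] and Beck and Teboulle [3], Su, Boyd and Candès [1] studied the scheme

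$$x_k=\operatorname{prox}_{sh}\big(y_{k-1}-s\nabla g(y_{k-1})\big),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+r-1},\tag{1.1}$$

with $y_0=x_0$ and $0<s\le 1/L$. The same family appears in Chambolle and Dossal [4]. For smooth $f$, its continuous model is

$$\ddot X+\frac rt\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0.\tag{1.2}$$

Write $R=\|x_0-x^\star\|$ and $f^\star=f(x^\star)$. Theorems 4.3, 4.1 and 4.2 of [1] give, respectively,

$$f(x_k)-f^\star\le\frac{(r-1)^2R^2}{2s(k+r-2)^2},\qquad f(X(t))-f^\star\le\frac{(r-1)^2R^2}{2t^2},\qquad f(X(t))-f^\star\le\frac{Cr^{5/2}R^2}{\sqrt\mu\,t^3}.\tag{1.3}$$

The first two hold for $r\ge3$, and the third for $\mu$-strongly convex $f$ and $r\ge9/2$.

Taking $r>3$ has known benefits, such as an $o(1/k^2)$ rate on each fixed problem [5]. Its price in the worst case cannot be read off from (1.3). For instance, as $r\to\infty$ the scheme becomes the proximal gradient method, yet the first bound loses all decay in $k$.

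Exact worst cases are the subject of performance estimation. Drori and Teboulle [6] obtained $LR^2/(4N+2)$ for $N$ gradient steps of size $1/L$. Teboulle and Vaisbourd [7] obtained $LR^2/(4N)$ for the proximal gradient method. For $r=3$, Taylor, Hendrickx and Glineur [8] conjectured from numerical evidence the values $2LR^2/(N^2+5N+2)$ for composite problems and $2LR^2/(N^2+5N+6)$ for smooth ones. A continuous-time version of the approach is developed in [9]. More recently, [10] found a sharp rate for the gradient norm in Nesterov's method, and [11] showed that the $o(1/k^2)$ estimate has no universal remainder rate. We know of no earlier determination of the worst-case objective error for (1.1) or (1.2) with $3<r<\infty$.

We replace each bound in (1.3) by an unimprovable one, the third for $r\ge11$. The case $r=3$ of our first theorem proves the two formulas from [8], and the limit $r\to\infty$ recovers the values quoted from [6, 7].

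The extremal functions are of the absolute value and Huber types familiar from [6, 8, 12]. The work lies in showing that nothing is worse. To do so, we divide an arbitrary trajectory by the extremal one. In the new variable, a weighted sum of convexity inequalities becomes a diagonal quadratic form whose signs can be checked by hand. Without momentum, our weights reduce to those of [6].

**Notation.** $\mathcal F_L$ is the class of convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient, and $\mathcal F_\infty=\bigcup_L\mathcal F_L$. The dimension $n\ge1$ is arbitrary, and all objectives are assumed to have a minimizer. We write $\Delta a_k=a_k-a_{k-1}$. The Huber function $H_\epsilon\in\mathcal F_{1/\epsilon}$ equals $\|x\|^2/(2\epsilon)$ for $\|x\|\le\epsilon$ and $\|x\|-\epsilon/2$ otherwise.

## 2 Exact rates

### 2.1 The scheme

**Theorem 2.1.** *Let $r\ge3$, $N\ge1$ and $0<s\le1/L$. For every $g\in\mathcal F_L$ and every closed proper convex $h$, scheme (1.1) obeys*

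$$f(x_N)-f^\star\le\frac{(r+1)R^2}{2s\big(N^2+(2r-1)N+2\big)}.\tag{2.1}$$

*If $h=0$ and $s=1/L$, then*

$$f(x_N)-f^\star\le\frac{(r+1)LR^2}{2\big(N^2+(2r-1)N+r+3\big)}.\tag{2.2}$$

*For all admissible values of the parameters, each bound is attained by some objective.*

For large $N$, the first bound in (1.3) is therefore too large by the factor $(r-1)^2/(r+1)$. For every $N\ge3$, the true worst case increases strictly with $r\ge3$ and stays below that of the proximal gradient method.

### 2.2 The ODE

**Theorem 2.2.** *Let $r\ge3$ and $f\in\mathcal F_\infty$. The solution of (1.2) obeys*

$$f(X(t))-f^\star\le\frac{(r+1)R^2}{2t^2}.$$

*At no time $t>0$ can the constant be lowered over this class.*

The strongly convex case involves the solution of (1.2) for $f(x)=x^2/2$ and $x_0=1$, namely

$$j_r(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t),\qquad\nu=(r-1)/2.$$

Let $\lambda_1<\lambda_2<\cdots$ be its positive zeros, and set

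$$C_r=\sup_{0<t<\lambda_1}\frac{t^3j_r(t)^2}{2(1-j_r(t)^2)},\qquad c_*=\sup_{u>0}\frac{u^{3/2}}{2(e^u-1)}\approx0.293.$$

**Theorem 2.3.** *Let $r\ge11$ and let $f\in\mathcal F_\infty$ be $\mu$-strongly convex. For all $t>0$, the solution of (1.2) obeys*

$$f(X(t))-f^\star\le\frac{C_rR^2}{\sqrt\mu\,t^3}.$$

*No smaller constant is valid for all such $f$ and all $t$. Moreover, $C_r\le c_*(r+1)^{3/2}$, and $C_r/r^{3/2}\to c_*$ as $r\to\infty$.*

In the proofs we take $x^\star=0$ and $f^\star=0$. The rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$, $x_0\mapsto\lambda x_0$ preserves $L$, $\mu$ and the ratio of the error to $R^2$. Examples may therefore use any convenient $R$.

## 3 Proof of Theorem 2.1

After multiplying $f$ by $s$, we may assume $s=1$ and $g\in\mathcal F_1$. We first compute the extremal trajectories, and then use them to bound all others.

### 3.1 Lower bound

Put $\beta_0=0$ and define

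$$d_1=1,\qquad d_{k+1}=1+\beta_kd_k,\qquad\tau_k=d_1+\dots+d_k,\qquad \tau_0=0.$$

Thus $\tau_k$ is the distance covered in $k$ steps on a linear function of unit slope. By induction,

$$d_k=\frac{k+r-1}{r+1}\quad(k\ge2),\qquad\tau_k=k+\frac{(k-1)(k-2)}{2(r+1)}\quad(k\ge1).$$

Let $\delta=0$ in the composite case and $\delta=1$ in the smooth case, and set

$$\xi_k=2\tau_N+\delta-\tau_k,\qquad0\le k\le N.$$

Both (2.1) and (2.2) then read $f(x_N)\le\|x_0\|^2/(2\xi_0)$.

**Lemma 3.1.** *In both cases, some objective satisfies $f(x_N)=\|x_0\|^2/(2\xi_0)$.*

*Proof.* Take $\|x_0\|=\xi_0$. If $\delta=0$, let $g=0$ and $h=\|\cdot\|$. If $\delta=1$, let $g=H_1$ and $h=0$. The iterates stay on the part of the ray through $x_0$ where $f$ has unit slope, so $\|x_k\|=\xi_k$. Hence $f(x_N)=\tau_N+\delta/2=\xi_0/2$. ∎

### 3.2 Upper bound

Define a second sequence backward from the horizon:

$$\phi_{N+1}=0,\qquad\phi_k=1+\beta_k\phi_{k+1},\qquad\Phi_k=\phi_1+\dots+\phi_k,\qquad\Phi_0=0.$$

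Summing the identity $\phi_k-d_k=d_k(\phi_k-1)-(d_k-1)\phi_k$ gives

$$\Phi_k=\tau_k+\beta_kd_k\phi_{k+1},\qquad\text{and in particular}\quad\Phi_N=\tau_N.\tag{3.1}$$

Let $G_k=y_{k-1}-x_k=\beta_{k-1}\Delta x_{k-1}-\Delta x_k$. The recursion for $\phi_k$ yields

$$\sum_{k=1}^N\phi_kG_k=x_0-x_N.\tag{3.2}$$

Now divide by the extremal trajectory. Set

$$z_k=x_k/\xi_k,\qquad w_k=\Delta z_k,\qquad\eta_k=\xi_k+1,\qquad m_k=\beta_{k-1}\xi_{k-2},$$

where $m_1=m_2=0$. Since $\eta_k=(1+\beta_{k-1})\xi_{k-1}-m_k$, we have $y_{k-1}=\eta_kz_{k-1}+m_kw_{k-1}$. Therefore

$$G_k=z_k+\gamma_k,\qquad\gamma_k=m_kw_{k-1}-\eta_kw_k.\tag{3.3}$$

Both (3.2) and (3.3) are linear identities that hold for any sequence $(x_k)$.

The upper bound follows from three lemmas about the quantity

$$S=\sum_{k=1}^N\Big(\langle G_k,\Delta(\Phi z)_k\rangle+\frac{\Phi_k}{2\eta_k}\|\gamma_k\|^2\Big).$$

**Lemma 3.2.** *The iterates satisfy $f(x_N)\le S+\frac\delta2\|z_N\|^2$.*

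**Lemma 3.3.** *We have*

$$S+\frac\delta2\|z_N\|^2=\frac{\|x_0\|^2}{2\xi_0}-\frac12\sum_{k=1}^Nc_k\|w_k\|^2,$$

*where $c_N=\Phi_{N-1}\xi_N$ and*

$$c_k=\Phi_{k-1}\xi_k-\phi_{k+1}m_{k+1}-\frac{\Phi_{k+1}m_{k+1}^2}{\eta_{k+1}}\qquad(k<N).$$

**Lemma 3.4.** *If $r\ge3$, then $c_k\ge0$ for $1\le k\le N$.*

*Proof of Lemma 3.2.* Moving an affine function from $g$ to $h$ does not change the iterates. We may therefore assume $g(0)=h(0)=0$ and $\nabla g(0)=0$. Define

$$p(y)=y-\nabla g(y),\qquad\hat g(y)=g(y)-\tfrac12\|\nabla g(y)\|^2.$$

Every $g\in\mathcal F_1$ satisfies $g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac12\|\nabla g(y')-\nabla g(y)\|^2$; see [12]. This rearranges to

$$\hat g(y)-\hat g(y')\le\langle\nabla g(y),p(y)-p(y')\rangle.$$

For $0\le b'\le b$, add $b'$ times this inequality to $b-b'$ times its instance with $y'=0$. The result is

$$b\,\hat g(y)-b'\hat g(y')\le\langle\nabla g(y),\,b\,p(y)-b'p(y')\rangle.\tag{3.4}$$

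Write $u_k=\nabla g(y_{k-1})$, $v_k=G_k-u_k\in\partial h(x_k)$ and $p_k=p(y_{k-1})=x_k+v_k$. Take any weights $0=b_0\le\dots\le b_N\le1$, and apply (3.4) along $y_0,\dots,y_{N-1},x_N$ with weights $b_1,\dots,b_N,1$. With $u=\nabla g(x_N)$, the last step gives

$$g(x_N)-b_N\hat g(y_{N-1})\le\langle u,x_N-b_Np_N\rangle-\tfrac12\|u\|^2\le\tfrac12\|x_N-b_Np_N\|^2.$$

Summing all the steps, we obtain

$$g(x_N)\le\sum_{k=1}^N\langle u_k,\Delta(bp)_k\rangle+\tfrac12\|x_N-b_Np_N\|^2.\tag{3.5}$$

*Smooth case.* Here $u_k=G_k$ and $p_k=x_k$. Choose $b_k=\Phi_k/\xi_k$. Then $b_kp_k=\Phi_kz_k$ and $x_N-b_Np_N=z_N$, so (3.5) proves the claim.

*Composite case.* We give $h$ and $g$ different weights,

$$a_k=\Phi_k/\xi_k,\qquad b_k=\Phi_k/\eta_k.$$

Both increase from zero, and $b_N<a_N=1$. Combining subgradient inequalities for $h$ as in (3.4) gives

$$h(x_N)\le\sum_{k=1}^N\langle v_k,\Delta(ax)_k\rangle=\sum_{k=1}^N\langle v_k,\Delta(\Phi z)_k\rangle.$$

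Put $e_k=v_k-z_k$. Then $b_kp_k=\Phi_kz_k+b_ke_k$, $x_N=\Phi_Nz_N$ and $\gamma_k=u_k+e_k$. Adding (3.5), we get

$$f(x_N)\le\sum_{k=1}^N\langle G_k,\Delta(\Phi z)_k\rangle+\sum_{k=1}^N\langle u_k,\Delta(be)_k\rangle+\frac{b_N^2}2\|e_N\|^2.$$

Since $b_{k-1}\le b_k$,

$$\begin{aligned}\langle u_k,\Delta(be)_k\rangle&=\frac{b_k}2\big(\|\gamma_k\|^2-\|e_k\|^2-\|u_k\|^2\big)-b_{k-1}\langle u_k,e_{k-1}\rangle\\&\le\frac{b_k}2\|\gamma_k\|^2-\frac{b_k}2\|e_k\|^2+\frac{b_{k-1}}2\|e_{k-1}\|^2.\end{aligned}$$

The terms in $e_k$ telescope, and $b_N^2\le b_N$. Hence $f(x_N)\le S$. ∎

*Proof of Lemma 3.3.* Let $\ell_k=\frac12\|z_k\|^2$. Expand the $k$th term of $S$ using (3.3), the relation $\Delta(\Phi z)_k=\phi_kz_k+\Phi_{k-1}w_k$, and

$$\langle z_k,w_k\rangle=\Delta\ell_k+\tfrac12\|w_k\|^2,\qquad\langle z_k,w_{k-1}\rangle=\Delta\ell_{k-1}+\tfrac12\|w_{k-1}\|^2+\langle w_k,w_{k-1}\rangle.$$

The coefficient of $\langle w_k,w_{k-1}\rangle$ is $m_k(\phi_k+\Phi_{k-1}-\Phi_k)=0$. What remains is

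$$\Delta(\Phi\ell)_k+\phi_k\big[\ell_k+m_k\Delta\ell_{k-1}-\eta_k\Delta\ell_k\big]-\frac{\Phi_{k-1}\xi_k}2\|w_k\|^2+\frac12\Big(\phi_km_k+\frac{\Phi_km_k^2}{\eta_k}\Big)\|w_{k-1}\|^2.$$

By (3.3), the square bracket is $G_k$ computed for the scalar sequence $(\xi_k\ell_k)$ in place of $(x_k)$. By (3.1) and (3.2), the first two terms therefore sum to

$$\tau_N\ell_N+\xi_0\ell_0-\xi_N\ell_N=\xi_0\ell_0-\delta\ell_N.$$

The last two terms sum to $-\frac12\sum_kc_k\|w_k\|^2$. ∎

*Proof of Lemma 3.4.* Clearly $c_1=0$ and $c_N\ge0$. Fix $2\le k<N$ and abbreviate

$$\beta=\beta_k,\qquad\tau=\tau_k,\qquad\phi=\phi_{k+1}\ge1,\qquad\alpha=\beta d_k=\frac{k-1}{r+1},\qquad\theta=\frac{\alpha}{\xi_k}.$$

Then $m_{k+1}=(\beta+\theta)\xi_k$ and $\eta_{k+1}=(1-\theta)\xi_k>0$. So $c_k$ has the sign of

$$D=\Phi_{k-1}(1-\theta)-\phi(\beta+\theta)(1-\theta)-\Phi_{k+1}(\beta+\theta)^2.\tag{3.6}$$

Substituting $\Phi_k=\tau+\alpha\phi$, $\Phi_{k-1}=\Phi_k-1-\beta\phi$ and $\Phi_{k+1}=\Phi_k+\phi$ gives

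$$D=A-1-\phi B-\theta\big[(\tau+\alpha\phi)(1+2\beta+\theta)+\phi-1\big],\tag{3.7}$$

where $A=\tau(1-\beta^2)$ and $B=2\beta+\beta^2-\alpha(1-\beta^2)$.

*Step 1: reduction to $r=3$ and $\delta=0$.* The positive quantities $\beta,\tau,\phi,\alpha$ are nonincreasing in $r$. So is $\theta$, because every $(r+1)d_i$ increases with $r$ and

$$\xi_k=\delta+\sum_{i\le k}d_i+2\sum_{k<i\le N}d_i.$$

Also, $\theta$ is largest when $\delta=0$. By (3.7), it suffices to show that $A$ is smallest at $r=3$, and that $B$ is nonnegative and largest there.

Use $\beta\in(0,\frac{k-1}{k+2}]$ as the parameter, and put $\sigma=\frac{k-2}{k-1}$. Then $\alpha=\beta/(1-\sigma\beta)$ and $\tau=k+(k-2)\alpha/2$. Consequently

$$A=k(1-\beta^2)+\frac{k-2}2Q,\qquad B=2\beta+\beta^2-Q,\qquad Q=\frac{\beta(1-\beta^2)}{1-\sigma\beta}.$$

Since $1-\sigma\beta\ge1-\beta$,

$$Q'=\frac{1-\beta^2}{(1-\sigma\beta)^2}-\frac{2\beta^2}{1-\sigma\beta}\le\frac{(1-\beta)(1+2\beta)}{1-\sigma\beta}\le1+2\beta.$$

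Thus $B'\ge1$ and $B(0)=0$, which settles $B$.

For $k\ge3$, polynomial division gives

$$Q=\frac{\beta^2}\sigma+(\text{an affine function of }\beta)-\frac{\sigma^{-3}-\sigma^{-1}}{1-\sigma\beta}.$$

Hence $Q''\le2/\sigma$ and $A''\le-k-1$. For $k=2$, we have $A=2(1-\beta^2)$. So $A$ is concave in either case. Its values at the two endpoints satisfy

$$A(0)-A\Big(\frac{k-1}{k+2}\Big)=\frac{2k^3-k^2+5k-6}{8(k+2)^2}>0.$$

Its minimum is therefore at $r=3$.

*Step 2: the case $r=3$, $\delta=0$.* Put

$$P=N(N+1),\qquad\zeta=2P-2k(k+1)>0,\qquad M=k^2+5k+2=8\tau.$$

The backward recursion has the solution $\phi_i=\frac{i+1}2\big(1-\frac{i(i-1)}P\big)$, so $8P\phi=2(k+2)\zeta$. Define

$$U=\zeta+M,\qquad V=U+2k+4,\qquad W=U-2k+2.$$

From (3.1), $8P\Phi_k=k(k+3)\zeta+k(k+1)M$. It follows that

$$8P\Phi_{k-1}=(k-1)(kV+2\zeta),\qquad8P\Phi_{k+1}=(k+1)(kU+4\zeta).$$

Moreover, $8\xi_k=U+8(N-k)\ge U$. Since (3.7) decreases in $\theta$, we may replace $\theta$ by $2(k-1)/U$. Then $1-\theta=W/U$ and $\beta+\theta=\beta V/U$. With $\kappa=(k^2-1)/(k+2)^2$, formula (3.6) becomes

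$$\begin{aligned}\frac{8PU^2}{k-1}D&=(kV+2\zeta)UW-2\zeta VW-\kappa(kU+4\zeta)V^2\\&=kUV(W-\kappa V)-4\zeta\big[(k+2)W+\kappa V^2\big].\end{aligned}$$

A direct expansion gives $(k+2)^2(W-\kappa V)=(4k+5)\zeta+15k^2+35k+22$. Multiply the display by $(k+2)^2/V$, and use $W\le V$ in the square bracket. The result is at least

$$(5k+4)\zeta U+k(15k^2+35k+22)U-4\zeta(3k^3+10k^2+10k+4).$$

Finally, use $U\ge M$ in the first term and $U\ge\zeta$ in the second. This leaves the lower bound $\zeta(8k^3+24k^2+12k-8)>0$. ∎

*Proof of Theorem 2.1.* Lemmas 3.2–3.4 give $f(x_N)\le\|x_0\|^2/(2\xi_0)$, and Lemma 3.1 shows that equality occurs. ∎

## 4 Proof of Theorem 2.2

We treat the strong convexity parameters $\mu=0$ and $\mu=1$ together, since the latter is needed in Section 5. For scalar functions $a,q$ with $\dot a\ge0$, consider

$$\mathcal E=a\Big(f(X)+\frac12\|\dot X\|^2\Big)+\dot a\langle X,\dot X\rangle+\frac q2\|X\|^2.$$

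Energies of this general shape are standard [1, 9]. Differentiating along (1.2) and using $\langle\nabla f(X),X\rangle\ge f(X)+\frac\mu2\|X\|^2$, we obtain

$$\dot{\mathcal E}\le-\Lambda\|\dot X\|^2+\Big(\ddot a-\frac rt\dot a+q\Big)\langle X,\dot X\rangle+\frac{\dot q-\mu\dot a}2\|X\|^2,\qquad\Lambda=\frac rta-\frac32\dot a.\tag{4.1}$$

Let $j\equiv1$ if $\mu=0$, and $j=j_r$ if $\mu=1$. Fix $T>0$, with $T<\lambda_1$ if $\mu=1$, and write $J=j(T)$. Define

$$\xi(t)=\frac{2T^2-t^2}{2(r+1)}\quad(\mu=0),\qquad\xi(t)=\frac{j(t)}{J^2}-1\quad(\mu=1).$$

In both cases $\xi$ is positive and decreasing on $[0,T]$, and

$$\ddot\xi+\frac rt\dot\xi+\mu\xi+1=0,\qquad2\xi(T)+\mu\xi(T)^2=\Big(1+\frac1J\Big)\xi(T)=\xi(0).\tag{4.2}$$

Thus $\xi$ is the trajectory of the one-dimensional *model* objective $|x|+\mu x^2/2$. Its error at time $T$ is $\xi(0)/2$.

**Lemma 4.1.** *The supremum of $f(X(T))/R^2$ over $\mu$-strongly convex $f\in\mathcal F_\infty$ is at least $1/(2\xi(0))$.*

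*Proof.* Take $f=H_\epsilon+\frac\mu2\|\cdot\|^2$ with $\epsilon<\xi(T)$, and $\|x_0\|=\xi(0)$. Then $X(t)=\xi(t)x_0/\xi(0)$ on $[0,T]$, so $f(X(T))=(\xi(0)-\epsilon)/2$. Let $\epsilon\to0$. ∎

For the upper bound, introduce the counterparts of $\phi_k$ and $\Phi_k$:

$$\phi(t)=t^rj(t)\int_t^T\frac{du}{u^rj(u)^2},\qquad\Phi(t)=\int_0^t\phi(u)\,du.$$

**Lemma 4.2.** *Suppose that*

$$\frac{t\phi}\Phi-\frac{t\dot\xi}\xi\le\frac{2r}3\qquad\text{on }(0,T).\tag{4.3}$$

*Then every $\mu$-strongly convex $f\in\mathcal F_\infty$ satisfies*

$$f(X(T))+\frac12\Big\|\dot X(T)-\frac{\dot\xi(T)}{\xi(T)}X(T)\Big\|^2\le\frac{R^2}{2\xi(0)}.$$

*Proof.* Put $\psi=\frac rt\phi-\dot\phi=(1-\phi j')/j$. The function $t^{-r}\phi$ solves the same linear equation as $j$, so $\dot\psi=\mu\phi$. Also $\phi=O(t)$ near zero, $\psi(0+)=1$ and $\psi(T)=1/J$. By (4.2), the function $\xi\psi+\phi\dot\xi+\Phi$ has zero derivative. Hence

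$$\xi\psi+\phi\dot\xi+\Phi=\xi(0).\tag{4.4}$$

At $t=T$, this and (4.2) give $\Phi(T)=\xi(T)$.

Choose

$$a=\frac\Phi\xi,\qquad q=\frac rt\dot a-\ddot a+2\Lambda\frac{\dot\xi}\xi.$$

Then $a$ is increasing, and (4.3) says that $\Lambda\ge0$. Inequality (4.1) takes the form

$$\dot{\mathcal E}\le-\Lambda\Big\|\dot X-\frac{\dot\xi}\xi X\Big\|^2+K(t)\|X\|^2,\tag{4.5}$$

where $K$ does not depend on $f$ or $X$.

We determine $K$ and the boundary values of $q$ by evaluating $\mathcal E$ on the model, for which (4.5) is an equality. Substitute $X=\xi$ and $f=\xi+\mu\xi^2/2$, and use $\Phi=a\xi$ together with the differential equation in (4.2). This gives

$$2\mathcal E=\xi\psi+\phi\dot\xi+\Phi=\xi(0).$$

Three conclusions follow.

- The model energy is constant, so $K=0$.
- Since $a,\dot a\to0$ as $t\to0$, we have $q(0+)=1/\xi(0)$.
- At $T$ we have $a=1$ and $\dot a=-\dot\xi/\xi$, and the model error is $\xi(0)/2$. Hence $q(T)=\dot a(T)^2$.

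For a general $f$, the energy is therefore nonincreasing. It starts at $R^2/(2\xi(0))$ and ends at the left side of the asserted inequality. ∎

*Proof of Theorem 2.2.* Take $\mu=0$, so that $\xi(0)=T^2/(r+1)$, and put $v=t^2/T^2$. Since $(r-1)/2\ge1$, Bernoulli's inequality gives

$$\frac{2\phi}t=\frac{2\big(1-v^{(r-1)/2}\big)}{r-1}\le1-v.$$

By (4.4), $\Phi=(t^2+2t\phi)/(2(r+1))$. Therefore

$$\frac{t\phi}\Phi-\frac{t\dot\xi}\xi\le\frac{(r+1)(1-v)+2v}{2(1-v)+v}\le\max\Big\{\frac{r+1}2,\,2\Big\}\le\frac{2r}3.$$

So (4.3) holds for every $T$, and Lemmas 4.1 and 4.2 finish the proof. ∎

## 5 Proof of Theorem 2.3

Rescale so that $\mu=1$, and write $j=j_r$. On $(0,\lambda_1)$, define

$$\omega=-\frac{tj'}j,\qquad\rho=\frac\omega{1-j}.$$

Since $\rho(0+)=2$ and $\rho\to\infty$ at $\lambda_1$, there is a first time $T_1$ at which $\rho=3$. We apply Lemma 4.2 up to $T_1$ and a different energy afterward. Two estimates are needed.

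**Lemma 5.1.** *For $r\ge11$, we have $t^2/(r+1)\le\omega\le2$ on $(0,T_1]$, and $T_1^2\ge\frac32(r-3)$.*

*Proof.* The product formula $j(t)=\prod_i(1-t^2/\lambda_i^2)$ shows that $\omega/t^2$ is increasing on $(0,\lambda_1)$. Its initial value is $1/(r+1)$. Integrating $\omega/t$ gives

$$\frac{t^2}{2(r+1)}\le-\log j\le\frac\omega2.\tag{5.1}$$

We also use the elementary bounds

$$\frac1u+\frac12\le\frac1{1-e^{-u}}\le\frac1u+\frac12+\frac u{12}\qquad(u>0).\tag{5.2}$$

Together these give $\rho\ge2+\omega/2$, so $\omega\le2$ up to $T_1$.

The equation for $j$ implies $t(\omega/t^2)'=1-\omega(r+1-\omega)/t^2$. The left side is nonnegative, so $\omega(r+1-\omega)\le t^2$.

Suppose that $T_1^2<\frac32(r-3)$. At $T_1$ we then have $\omega\le T_1^2/(r-1)\le\frac32$, and hence $\omega\le T_1^2/(r-\frac12)$. Apply (5.1) and (5.2) with $u=T_1^2/(2(r+1))\le\frac34$. The equation $\rho(T_1)=3$ yields

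$$3\Big(r-\frac12\Big)\le2(r+1)+\frac9{16}T_1^2\le2(r+1)+\frac{27}{32}(r-3).$$

This forces $r<7$, a contradiction. ∎

**Lemma 5.2.** *For $r\ge11$ and $T\le T_1$, condition (4.3) holds.*

*Proof.* Since $J\le j$ on $[0,T]$,

$$-\frac{t\dot\xi}\xi=\frac{-tj'}{j-J^2}\le\rho\le3.$$

Because $\omega\le2$, we have $j(t)/j(u)\le(u/t)^2$ for $t\le u\le T$. The definition of $\phi$ then gives $j\phi\le t/(r-5)$.

From the proof of Lemma 4.2, $\Phi=\psi-1=(1-j)/j+\phi\omega/t$. Using $1-j\ge\omega/3$ and Lemma 5.1, we find

$$\frac{t\phi}\Phi=\frac{t^2}{\omega+t(1-j)/(j\phi)}\le\frac{3t^2}{(r-2)\omega}\le\frac{3(r+1)}{r-2}\le4.$$

The left side of (4.3) is thus at most $7\le2r/3$. ∎

*Proof of Theorem 2.3.* Here $1/(2\xi(0))=J^2/(2(1-J^2))$. Lemmas 4.2 and 5.2 give $t^3f(X(t))\le C_rR^2$ for $t\le T_1$.

For $t\ge T_1$, take $a=t^3$ and $q=9t$, so that

$$\mathcal E=t^3f(X)+\frac t2\|t\dot X+3X\|^2.$$

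When $T=T_1$, we have $-\dot\xi(T)/\xi(T)=3/T$. Lemma 4.2 therefore gives $\mathcal E(T_1)\le C_rR^2$. Inequality (4.1) now reads

$$\dot{\mathcal E}\le-\Big(r-\frac92\Big)t^2\|\dot X\|^2-3(r-5)t\langle X,\dot X\rangle-\frac32(t^2-3)\|X\|^2.$$

The right side is nonpositive whenever $9(r-5)^2\le6(r-\frac92)(t^2-3)$. This holds for $t\ge T_1$, since Lemma 5.1 gives $t^2-3\ge\frac32(r-5)$. Hence $t^3f(X(t))\le C_rR^2$ at all times. Lemma 4.1, applied to each $T<\lambda_1$, shows that $C_r$ cannot be lowered.

Finally, put $u=t^2/(r+1)$. By (5.1), $j^2/(1-j^2)\le1/(e^u-1)$ on $(0,\lambda_1)$, so $C_r\le c_*(r+1)^{3/2}$. The power series of $j_r$ shows that $j_r(\sqrt{(r+1)u})\to e^{-u/2}$ as $r\to\infty$, uniformly for bounded $u$. Thus $C_r/r^{3/2}\to c_*$. ∎

## 6 Discussion

Bound (2.1) and Theorem 2.2 have a common form. For $r\ge3$, the worst-case error is $R^2/(4\tau)$, where $\tau$ is the distance that the method covers on a linear function of unit slope. In this range, the oscillations caused by momentum cost nothing in the worst case. For $r<3$ they do, since the nonsmooth version of (1.2) can decay as slowly as $t^{-2r/3}$ [13]. Our extremal problems depend on the horizon, which is consistent with the $o(1/k^2)$ rate of [5].

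Two questions remain open. The first is the best constant in the $O(1/t^3)$ rate for $9/2\le r<11$. The second is the exact lower-order dependence on $L$ for smooth problems, both for the scheme with $s<1/L$ and for the ODE on a fixed class $\mathcal F_L$.
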